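# PAC Reinforcement Learning with Rich Observations and Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, up to a polynomial, the sample complexity of reinforcement learning with any finite class of history-dependent value functions. We assume only that the class contains $Q^\star$ and that a small number of hidden states generates the observations. The main result is a compactness theorem. For every $n$, either the class is learnable from $\mathrm{poly}(n)$ episodes, whatever the observation space, or $n$ episodes are too few even for a learner given a list of $\mathrm{poly}(n)$ tabular models containing the truth. Knowing a model class therefore saves at most a polynomial. As consequences, we obtain polynomial PAC bounds for contractive recurrent value functions, at a fixed contraction rate and number of actions, and for value functions that read a constant number of arbitrarily distant observations. No completeness, decodability or observability condition is needed.

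## 1 Introduction

Agents that learn from pixels seldom act on a single frame. They stack frames [20], carry a recurrent state [10], or consult the distant past. With which of these value functions can an agent explore efficiently?

Krishnamurthy, Agarwal and Langford [16] settled two extreme cases. Suppose there are $M$ hidden states per step, $K$ actions, horizon $H$, and a class $\mathcal F$ of $N$ functions containing $Q^\star$. If the functions read only the current observation, then $\mathrm{poly}(M,K,H,\log N)$ episodes suffice. They proved this for deterministic transitions, and Jiang et al. [12] removed that restriction. If the functions may read the whole history, $K^H$ episodes can be necessary.

The usual tools do not cover the ground between these cases. With two frames, the Bellman rank can already grow with the number of observations [4]. General model-based theory [6, 7] pays for the logarithm of the size of a model class, which is unbounded when emissions are unrestricted. This leaves open a basic possibility: a class might be easy in every small problem with a good model class, yet hard with rich observations. We show that this cannot happen.

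Our contributions are:

1. **A characterization for every class.** We define a *lock*, which abstracts the lower-bound construction of [16]. We show that locks determine the sample complexity of every finite $\mathcal F$, up to a polynomial that also involves $M,K,H,1/\epsilon$ and $\log N$.
2. **A compactness theorem.** Every hard class is already hard on polynomially many environments with polynomially many observations. Hence a model-based guarantee with logarithmic dependence on the model class implies a polynomial guarantee from realizability alone.
3. **New learnable classes.** Frame stacks, fading memories and sparse long-range memories are learnable under realizability alone.

The results are statistical. The algorithm takes exponential time, and the degree of the polynomial is large.

## 2 The Model

### 2.1 Basic Definitions

Let $\mathcal X$ be a countable observation space and $\mathcal A$ a set of $K$ actions. A *history* is a sequence $\tau_h=(x_1,a_1,\dots,x_h,a_h)$. A *policy* maps $(\tau_{h-1},x_h)$ to $a_h$, and a randomized policy is a distribution over policies. We write $\pi(\tau)\in\{0,1\}$ for the indicator that the actions in $\tau$ agree with $\pi$.

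An *environment* $E=(P,r)$ draws $x_h\sim P(\cdot\mid\tau_{h-1})$. After action $a_h$ it reveals a reward $r_h\in[-1,1]$ with $\mathbb E[r_h\mid\tau_h]=r(\tau_h)$. Put $P(\tau_h)=\prod_{t\le h}P(x_t\mid\tau_{t-1})$ and
$$Q^\star(\tau)=r(\tau)+\mathbb E_{x\sim P(\cdot\mid\tau)}\max_aQ^\star(\tau,x,a),$$
with no second term at length $H$. Let $\mathrm{gap}_E(\pi)$ be the optimal expected total reward minus that of $\pi$.

A *probe* runs $\pi$, picks $h\in[H]$ uniformly, and reports $\tau_h$ with a random sign $b$ of mean $r_h$. Its law is
$$E^\pi(\tau,b)=\pi(\tau)P(\tau)\frac{1+b\,r(\tau)}{2H}.\tag{1}$$
A *query* is a pair $(\pi,\psi)$ with $\psi(\tau,b)\in[-1,1]$. Its answer is the expectation $E^\pi[\psi]$.

### 2.2 Main Assumptions

**Assumption 1 (Few hidden states).** There are layers $\mathcal S_1,\dots,\mathcal S_H$ of $M$ states each, with union $\mathcal S$. A kernel $\Gamma$ gives the laws of $s_1$ and of $s_{h+1}$ given $(s_h,a_h)$. State $s$ emits $x\sim D_s$, where the $D_s$ are arbitrary.

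**Assumption 2 (Realizability).** The learner knows a class $\mathcal F$ of $N$ functions from histories to $[0,1]$, one of which equals $Q^\star$ on all reachable histories.

An environment satisfying both is *admissible*. This includes the model of [16], with or without deterministic transitions.

For $f\in\mathcal F$, let $\pi_f$ be the greedy policy and define
$$V_f(\tau,x)=\max_af(\tau,x,a),\qquad R_f(\tau,x)=f(\tau)-V_f(\tau,x),\qquad A_f(\tau_h)=V_f(\tau_{h-1},x_h)-f(\tau_h),$$
where $V_f=0$ after step $H$. By the Bellman equation, $Q^\star=f$ exactly when
$$r(\tau)=r_{P,f}(\tau):=\mathbb E_{x\sim P(\cdot\mid\tau)}R_f(\tau,x)\tag{2}$$
on reachable histories. Elsewhere we fix $P(\cdot\mid\tau)$ arbitrarily and define $r$ by (2). Admissible environments are thus the pairs $(P,f)$ with $P$ as in Assumption 1 and $f\in\mathcal F$. Telescoping gives
$$\mathrm{gap}_E(\pi)=H\,E^\pi[A_f]\in[0,H].\tag{3}$$

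**Definition 1 (Lock).** Let $\nu$ be a finitely supported distribution on admissible environments, and let $\bar E^\pi=\mathbb E_{E\sim\nu}E^\pi$. Set
$$\mathrm{spread}(\nu)=\sup_\pi\mathbb E_\nu\|E^\pi-\bar E^\pi\|_1,\qquad \mathrm{risk}(\nu)=\inf_\pi\mathbb E_\nu\,\mathrm{gap}_E(\pi).$$
We call $\nu$ an *$(\epsilon,\eta)$-lock* if $\mathrm{risk}(\nu)\ge\epsilon$ and $\mathrm{spread}(\nu)\le\eta$.

In a lock, no single policy does well on average, and no single policy tells the environments apart. The definition involves only one episode.

**Proposition 1.** *Let $\nu$ be an $(\epsilon,\eta)$-lock and let $1\le n\le\epsilon/(30H^2\eta)$. Its support contains a list of at most $\lceil\eta^{-2}\log(2K^H/\eta)\rceil$ environments with the following property. When rewards are conditionally independent signs, every learner that knows the list and runs $n$ episodes has expected gap at least $\epsilon/2$ on one of them.*

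The proof is in Appendix A. Admissible rewards may be signed and history-dependent. This makes our upper bounds more general, but it also means that the hard lists need not obey the narrower reward model of [16].

**Example 1 (Averaging over the past).** Take one observation and two actions. For $p\in\{0,1\}^H$, let
$$f_p(\tau_h)=\Big(1-\tfrac4H\,\#\{t\le h:a_t\ne p_t\}\Big)_+.$$
By (2), the only nonzero mean reward is the last one, $f_p(\tau_H)$. For uniform $p$ and any fixed policy, it is positive with probability at most $e^{-H/8}$. This is a $(1-e^{-H/8},2e^{-H/8})$-lock, although no step changes $f_p$ by more than $4/H$.

### 2.3 Connections to Other Models and Techniques

**Short memory:** Efroni et al. [4] learn with $m$-frame value functions, assuming Bellman completeness and that the frames determine the hidden state. Uehara et al. [25] require a value link function for every policy in a class. Kara and Yüksel [13] analyze finite-memory $Q$-learning under filter stability and a given exploration policy. We make none of these assumptions.

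**Model-based learning:** Revealing POMDPs are learnable with a model class or a small observation space [19]. Sun et al. [23] separate model-based from model-free learning exponentially. Their example has exponentially many states, and their model-free learner sees only function values at visited states. Our learner also evaluates functions on simulated histories.

**General complexity measures:** A lock is a Bayesian relative of the decision-estimation coefficient [6, 7], whose upper and lower bounds differ by the cost of estimating a model. Chen et al. [1] close that gap for convex classes. Admissible environments do not form a convex class, since mixing adds hidden states. Model-free variants appear in [8, 18]. Li et al. [17] give minimax thresholds for policy classes under unrestricted dynamics. Characterizing a query complexity by short certificates goes back to exact learning [11].

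**Techniques:** We use boosting to build a simulator that passes a family of tests [5, 24], with capped weights as in [3]. We also use Scheffé tests [2], sampled dynamic programming [14], pre-drawn random tables [21], known states [15], and a decoupling inequality [22]. The new step is to boost the emission of each hidden state separately, without observing that state. Every simulator then remains admissible, so the absence of locks applies to it.

## 3 The Result

Fix $\epsilon,\delta,\eta\in(0,1)$. For a large absolute constant $c_0$, put
$$\alpha=\frac{\min(\eta,\epsilon/H)}{64},\qquad \Lambda=\Big\lceil\frac{c_0MKH\log(2N/\delta)}{\alpha}\Big\rceil,$$
$$J=\Lambda^4,\qquad T=\Lambda^7,\qquad B=\Lambda^{14},\qquad L=\Lambda^{40}.$$

### 3.1 The Algorithm

The algorithm reweights a distribution $\mu$ on $\mathcal X$ that it can sample but does not know. A *candidate* is a triple $c=(\Gamma,\theta,f)$, with one function $\theta_s:\mathcal X\to\mathbb R$ per state. Put
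$$q_s=\min(B,e^{\theta_s}),\qquad Z_s=\mathbb E_\mu q_s.$$
The candidate represents the admissible environment $E_c$ with kernel $\Gamma$, emissions $\mu q_s/Z_s$, and value function $f_c=f$.

> **Algorithm 1: Boosted Model Elimination**
>
> 1. Record an arbitrary policy.
> 2. In each of $MH+1$ *epochs*:
>    - Let $\mu$ be the law of the observation at a uniform step, under a policy chosen uniformly from those recorded before this epoch.
>    - Let $\mathcal C$ contain all $(\Gamma,0,f)$ with $f\in\mathcal F$ and all entries of $\Gamma$ multiples of $1/\Lambda$.
>    - In each of $J$ *phases*, run Eliminate$(\mathcal C)$, which records policies, and then set $\mathcal C\leftarrow$ Boost$(\mathcal C)$.
> 3. Run every recorded policy $L$ times. Return the one with the best average return.

Appendix B specifies the subroutines.

**Elimination:** The uniform distribution on the surviving candidates is close to a distribution on tabular environments. If the latter is not a lock, there are two possibilities. Either some policy makes the candidates disagree, and running it *rejects* many of them. Or some policy is good for many candidates, and we record it and *retire* them. Both outcomes shrink a working copy of the list, until it is empty.

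**Boosting:** No short list can approximate arbitrary emissions in total variation. We need only one candidate that answers its own queries correctly, since that candidate must be retired by a policy that is good in the true environment. A wrong answer reveals a direction in which one emission can be improved. The learner cannot identify the direction, so it keeps every possible correction. Corrections have short descriptions, so $\log|\mathcal C|$ stays polynomial.

**Epochs:** Reweighting $\mu$ can represent only states that earlier policies visit often enough. An epoch that fails for this reason has found a new state, which can happen at most $MH$ times.

### 3.2 The PAC Guarantee

**Theorem 1 (PAC bound).** *Suppose that no $(\epsilon,\eta)$-lock emits at most $HL$ distinct observations in total. In every admissible environment, Algorithm 1 uses at most $\Lambda^{53}$ episodes, and with probability at least $1-\delta$ it returns a policy with gap at most $4\epsilon$.*

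Taking $\eta=\epsilon/(30H^2n)$ and applying Proposition 1 gives the main result.

**Theorem 2 (Compactness).** *There is a universal polynomial $p=p(n,M,K,H,1/\epsilon,\log(2N/\delta))$ such that, for every $\mathcal F$ and $n\ge1$, at least one of the following holds.*

1. *A single learner finds a policy with gap at most $4\epsilon$, with probability at least $1-\delta$, in every admissible environment, using at most $p$ episodes.*
2. *There is a list of at most $p$ admissible environments, emitting at most $p$ observations in total, on which no learner achieves worst-case expected gap below $\epsilon/2$ with $n$ episodes, even when it knows the list.*

For example, suppose every finite class $\mathcal M$ of admissible models can be learned to expected gap below $\epsilon/2$ from $n_0\log(2|\mathcal M|)$ episodes. The second alternative then fails for some $n=\tilde O(n_0)$. So polynomially many episodes suffice with no model class.

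We also get a numerical characterization. Let $\kappa(\epsilon)$ be the larger of $1$ and the supremum of $1/\eta$ over $(\epsilon,\eta)$-locks. Let $n^\star(\epsilon)$ be the minimax number of episodes for expected gap below $\epsilon$. Proposition 1, together with Theorem 1 at $\delta=\epsilon/(6H)$, gives
$$\frac{\epsilon\,\kappa(2\epsilon)}{15H^2}-1\ \le\ n^\star(\epsilon)\ \le\ \mathrm{poly}\big(\kappa(\epsilon/6),M,K,H,1/\epsilon,\log 2N\big).$$

Locks can often be ruled out from the form of $\mathcal F$ alone. We consider three conditions.

- $\mathcal F$ has *$(m,\omega)$-memory* if $|f(\tau)-f(\tau')|\le\omega$ for all $f$ whenever $\tau,\tau'$ have equal length and agree in their last $m$ steps.
- $\mathcal F$ is *$\lambda$-fading*, for $\lambda\in(0,1)$, if it has $(m,\lambda^m)$-memory for every $m$.
- $\mathcal F$ is *$m$-sparse* if each $f(\tau_h)$ depends on at most $m$ steps of $\tau_h$. Their positions may depend on $f$ and $h$.

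**Theorem 3 (Memory).** *Under Assumptions 1 and 2, an $\epsilon$-optimal policy can be found with probability $1-\delta$ from $W\cdot\mathrm{poly}(M,K,H,1/\epsilon,\log(2N/\delta))$ episodes, where $W$ is as follows.*

| Class | $W$ |
|---|---|
| $(m,0)$-memory (frame stacking) | $K^{O(m)}$ |
| $\lambda$-fading | $(2MH/\epsilon)^{O(\log K/\log(1/\lambda))}$ |
| $m$-sparse | $(2MKH)^{O(m)}$ |

A recurrent network is $\lambda$-fading if its update is a $\lambda$-contraction on a space of diameter one and its readout is $1$-Lipschitz. The dimension of that space does not enter the bound.

The construction of [16, Proposition 2] with horizon $m$ needs $\Omega(K^m/\epsilon^2)$ episodes, so exponential dependence on $m$ is necessary. Its functions vary by at most $\epsilon$, so it is $\lambda$-fading when $m=\lfloor\log(1/\epsilon)/\log(1/\lambda)\rfloor$. The exponent of $1/\epsilon$ in the second row is therefore optimal up to a constant factor. For reactive classes, the bounds of [12, 16] are much smaller than ours.

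## 4 Discussion

With few hidden states, a value class is hard to learn only if it is hard on a short list of tabular problems. Rich observations and the lack of a model class add at most a polynomial cost. Three questions remain:

1. Can the upper bound be made nearly linear in $\kappa$ and $\log N$?
2. Does compactness hold when the learner has only a policy class? Our proof uses (3) to certify a policy on its own trajectories, and a policy class offers no such certificate.
3. Can the number of hidden states be replaced by the rank of the process?

## A The Lower Bound

**Lemma 1.** *Let $E=(P,r)$ and $E'=(P',r')$ be any environments, and let $d=\|E^\pi-E'^\pi\|_1$. Then $\sum_\tau\pi(\tau)|P(\tau)-P'(\tau)|\le Hd$. Moreover, both*
$$\sum_h\mathbb E_{P',\pi}|r(\tau_h)-r'(\tau_h)|\quad\text{and}\quad\sum_h\mathbb E_{P',\pi}\|P(\cdot\mid\tau_{h-1})-P'(\cdot\mid\tau_{h-1})\|_1$$
*are at most $2Hd$.*

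*Proof.* By (1), $Hd=\sum_\tau\pi(\tau)\max(|P-P'|,|Pr-P'r'|)(\tau)$, which gives the first claim. For the others, sum the inequalities
$$P'|r-r'|\le|Pr-P'r'|+|P-P'|,$$
$$P'(\tau)\,|P(x\mid\tau)-P'(x\mid\tau)|\le|P(\tau,x)-P'(\tau,x)|+P(x\mid\tau)\,|P(\tau)-P'(\tau)|.\qquad\square$$

**Proof of Proposition 1.** Define a reference environment by $\bar P=\mathbb E_\nu P$ and $\bar P\bar r=\mathbb E_\nu[Pr]$. Its probe law is $\bar E^\pi$. On the support of that law, the function $\chi_E=(1-E^\pi/\bar E^\pi)_+\in[0,1]$ does not depend on $\pi$. It satisfies $\|E^\pi-\bar E^\pi\|_1=2\bar E^\pi[\chi_E]$.

*Choosing the list.* Sample $k=\lceil\eta^{-2}\log(2K^H/\eta)\rceil$ environments from $\nu$. Call $(\tau,b)$ bad if the sample mean of $\chi_E$ exceeds its expectation by more than $\eta$, or if the sample mean of $A_f$ falls short of its expectation by more than $\eta$. By Hoeffding's inequality, each point is bad with probability at most $\eta K^{-H}$.

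Fix a sample whose bad set has mass at most $\eta K^{-H}$ under the reference probe with uniformly random actions. That set has mass at most $\eta$ under every $\bar E^\pi$. Writing $\operatorname{avg}$ for the sample mean, we get for every $\pi$
$$\operatorname{avg}\|E^\pi-\bar E^\pi\|_1\le5\eta,$$
$$\operatorname{avg}E^\pi[A_f]\ge\bar E^\pi[\mathbb E_\nu A_f]-\tfrac52\eta-2\eta\ge\epsilon/H-5\eta.$$

*Coupling.* Run the learner on the reference and on a uniform member of the list, with the same internal randomness. Couple each observation and reward maximally. In the reference, rewards are independent coins that can be drawn in advance for every history. Each episode there follows a randomized policy that is independent of the chosen member.

By Lemma 1, the runs first differ in any given episode with probability at most $2H\cdot5\eta$. The output of the reference run has average gap at least $\epsilon-5H\eta$. Gaps lie in $[0,H]$, so the other run has average gap at least $\epsilon-5H\eta-10H^2\eta n\ge\epsilon/2$. $\square$

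## B Full Algorithm Pseudocode

Each draw from $\mu$ costs one episode, and every step below uses fresh samples. If a step is undefined, the algorithm stops and returns any policy. Bars and $\operatorname{avg}$ denote averages over the current survivors $\mathcal G$.

**Plan$(\mathcal G)$.** For a history $\tau$ of length $h$, define
$$\ell_c(\tau)=\mathbb E\prod_{t\le h}\frac{q_{s_t}(x_t)}{Z_{s_t}},$$
where the hidden path follows $c$'s kernel under the actions in $\tau$. This does not depend on the last action, which we may omit. Set
$$p_c(\tau,b)=\frac{\ell_c(\tau)+b\big(\ell_c(\tau)f_c(\tau)-\mathbb E_{x\sim\mu}[\ell_c(\tau,x)V_{f_c}(\tau,x)]\big)}{2H}.$$
By (1) and (2), $E_c^\pi(\tau,b)=\pi(\tau)p_c(\tau,b)\prod_t\mu(x_t)$. Define
$$g_1(\tau)=\operatorname{avg}_c\sum_b|p_c(\tau,b)-\bar p(\tau,b)|,\qquad g_2(\tau)=-\frac1H\operatorname{avg}_c\ell_c(\tau)A_{f_c}(\tau),$$
$$U_i(\tau)=g_i(\tau)+\mathbb E_{x\sim\mu}\max_aU_i(\tau,x,a).$$
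Here $g_i(\varnothing)=0$, and the last term is absent at length $H$.

These quantities depend on $\mu$, so Plan uses empirical versions. It draws independent *pools* $Y_1,\dots,Y_H$ of $L$ points from $\mu$, with empirical laws $\hat\mu_h$. A hat means that $\mu$ is replaced by $\hat\mu_h$ at step $h$, including in $Z_s$ for $s\in\mathcal S_h$. Hatted quantities can be computed at every history, including those outside the pools.

Plan returns the policies $\pi_1,\pi_2$ that are greedy for $\hat U_1,\hat U_2$, and the tests $\psi_c=\operatorname{sign}(\hat p_c-\operatorname{avg}_{c'}\hat p_{c'})$.

**Eliminate$(\mathcal C)$.** Estimate all normalizers $Z_s$ from $L$ draws. Let $\mathcal G$ contain the candidates whose estimates all lie in $[1/3,3]$. While $\mathcal G\ne\emptyset$, for at most $T$ rounds:

1. Call Plan$(\mathcal G)$, and record $\pi_1$ and $\pi_2$.
2. From $L$ real probes under $\pi_1$, compute the empirical mean $e(\psi)$ of each $\psi\in\{\psi_c\}$.
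3. For each $c$, simulate $\Lambda^{10}$ probes of $E_c$ under each policy. Use rejection sampling from one shared batch of $L$ draws, and give the sign $b$ mean $R_{f_c}(\tau_h,x_{h+1})$. This yields estimates $e_c(\psi)$ of $E_c^{\pi_1}[\psi]$ and $e'_c\ge0$ of $E_c^{\pi_2}[A_{f_c}]$.
4. Let $\psi_*$ maximize $|\bar e(\psi)-e(\psi)|$ over $\{\psi_c\}$, where $\bar e=\operatorname{avg}_ce_c$. *Charge* to each $c\in\mathcal G$ the queries $(\pi_1,\psi_c)$, $(\pi_1,\psi_*)$ and $(\pi_2,A_{f_c})$.
5. *Reject* $c$ if $|e_c(\psi)-e(\psi)|>\eta/8$ for some $\psi\in\{\psi_c,\psi_*\}$. *Retire* $c$ if $He'_c\le2\epsilon$. Remove both kinds from $\mathcal G$.

**Boost$(\mathcal C)$.** A *table* $w$ specifies a start state and a successor for each state-action pair. A table, observations $y\in\mathcal X^{\mathcal S}$ and a policy $\pi$ determine one trajectory. For a query $(\pi,\psi)$ and a function $f$, define along that trajectory
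$$\Psi(w,y)=\frac1{2H}\sum_{h,b}\psi(\tau_h,b)\big(1+bR_f(\tau_h,x_{h+1})\big)\in[-1,1].$$

Put $\gamma=1/\Lambda$ and $\beta=\gamma/16$, and draw $L$ *anchors* from $\mu$. A *child* of $c$ replaces one $\theta_s$ by $\theta_s+\beta v$, where either $v\equiv\pm1$ or
$$v(x)=\tfrac12\big(\pm\Psi(w,y^{s\leftarrow x})-t\big).$$
Here $\Psi$ is built from $f_c$ and any query charged to $c$ in this phase. The table $w$ is arbitrary, and $t\in[-1,1]$ is any multiple of $\gamma/2$. The vector $y^{s\leftarrow x}$ has $x$ in coordinate $s$ and arbitrary anchors elsewhere. Boost returns all children of all members of $\mathcal C$.

## C The Full Analysis

Below, *with high probability* means with probability at least $1-e^{-\Lambda}$ conditionally on all earlier steps. Constants in $O(\cdot)$ are absolute and do not depend on $c_0$.

Initially $\log|\mathcal C|=O(\Lambda^2\log\Lambda)$. A candidate has $O(MH\cdot T\Lambda\cdot M^{MKH+1}L^{MH})=e^{O(\Lambda\log\Lambda)}$ children. Thus, throughout the $J$ phases,
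$$\log|\mathcal C|\le\Lambda^6.\tag{4}$$
At most $1+2(MH+1)JT\le\Lambda^{12}$ policies are recorded.

**Theorem 4 (Guarantee for Plan).** *Suppose all normalizers in $\mathcal G$ lie in $[1/4,4]$. With high probability, there is a distribution $\hat\nu$ on admissible environments, emitting at most $HL$ observations in total, such that*
$$\operatorname{avg}_c(E_c^{\pi_1}-\bar E^{\pi_1})[\psi_c]\ge\mathrm{spread}(\hat\nu)-\alpha,\qquad \operatorname{avg}_c\mathrm{gap}_{E_c}(\pi_2)\le\mathrm{risk}(\hat\nu)+H\alpha.$$

The estimates in Eliminate are also accurate with high probability. By Hoeffding's inequality and (4), all normalizers are estimated within $1/12$. So $\mathcal G$ starts with every candidate whose normalizers lie in $[1/2,2]$, and contains only candidates whose normalizers lie in $[1/4,4]$.

Rejection sampling then accepts each draw with probability at least $1/(4B)$. Allot $\Lambda^{22}$ draws to each simulated observation. This uses fewer than $L$ draws, and each allotment fails with probability at most $e^{-\Lambda^8/4}$. Hoeffding's inequality and a union bound over pairs of candidates show that all of $e,e_c,e'_c$ have error at most $\alpha$.

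Call a run of Eliminate *accurate* if these events and the conclusion of Theorem 4 hold throughout.

**Theorem 5 (Guarantee for Eliminate).** *Under the hypothesis of Theorem 1, an accurate run ends with $\mathcal G=\emptyset$.*

To state the guarantee for Boost, fix a *target* $\tilde E=(\tilde\Gamma,\tilde D,f^\star)$ at the start of an epoch. Its kernel has entries that are multiples of $1/\Lambda$, and $\tilde D_s\le B\mu$ for all $s$. A candidate is *faithful* in a phase if:

- it has kernel $\tilde\Gamma$ and function $f^\star$;
- all its normalizers lie in $[1/2,2]$; and
- $|E_c^\pi[\psi]-\tilde E^\pi[\psi]|\le\alpha$ for every query charged to it in that phase.

**Theorem 6 (Guarantee for Boost).** *With probability at least $1-Je^{-\Lambda}$, some phase of the epoch has a faithful candidate.*

## D Proof of Theorem 1

Let $E_\star=(\Gamma,D,f^\star)$ be the true environment. A state is *known* in an epoch if some policy recorded before that epoch visits it with probability at least $1/\Lambda$. For a known state,
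$$\mu\ge\frac{D_s}{H\Lambda^{13}}\ge\frac{D_s}B.$$

Define the epoch's target by $\tilde D_s=D_s$ for known states and $\tilde D_s=\mu$ otherwise. Obtain $\tilde\Gamma$ by rounding each distribution in $\Gamma$ to multiples of $1/\Lambda$, which moves it by at most $M/\Lambda$ in total variation.

There are at most $\Lambda^{13}$ high-probability events in the whole algorithm, and $\Lambda^{13}e^{-\Lambda}\le\delta$. Assume they all hold, including that the final value estimates have error at most $\epsilon/2$.

The set of known states grows at most $MH$ times. So in some epoch, every policy $\pi$ recorded during that epoch visits each unknown state with probability below $1/\Lambda$. The trajectories of such a policy in $E_\star$ and $\tilde E$ can be coupled to agree except with probability $2MH/\Lambda\le2\alpha$. By (2), both probe laws are obtained from the trajectory by the same rule. Hence
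$$\|E_\star^\pi-\tilde E^\pi\|_1\le4\alpha.$$

By Theorem 6, some phase of this epoch has a faithful candidate $c$, and $c$ enters $\mathcal G$. On its rejection tests, $|e_c(\psi)-e(\psi)|\le7\alpha<\eta/8$, so it is never rejected. By Theorem 5, it is retired. For the policy $\pi_2$ of that round, (3) gives
$$\mathrm{gap}_{E_\star}(\pi_2)=H\,E_\star^{\pi_2}[A_{f^\star}]\le H(e'_c+6\alpha)\le3\epsilon.$$
The final selection loses at most $\epsilon$ more. The number of episodes is at most $(H+5)L\Lambda^{12}\le\Lambda^{53}$. $\square$

## E Proof of Theorem 4

Let $\hat E_c$ be the admissible environment with $c$'s kernel and function, and with emissions $\hat\mu_hq_s/\hat Z_s$. Let $\hat\nu$ be the law of $\hat E_c$ for uniform $c\in\mathcal G$. Dynamic programming gives
$$\hat U_1(\varnothing)=\mathrm{spread}(\hat\nu),\qquad\hat U_2(\varnothing)=-\mathrm{risk}(\hat\nu)/H.\tag{5}$$

From the definitions,
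$$\mathbb E_\mu\ell_c(\tau,x)=\ell_c(\tau),\qquad\ell_c(\tau,x)\le4B\ell_c(\tau),\qquad|g_i|\le2\bar\ell/H,\qquad|U_i|\le2\bar\ell.$$
The first identity also holds with hats. Put $\zeta=\Lambda^{-2}$, so that $L\zeta^2/B^2=\Lambda^8$. By Hoeffding's inequality and (4), except with probability $e^{-\Lambda^7}$, we have $|\hat Z_s/Z_s-1|\le\zeta$ for all candidates and states. Then
$$\hat\ell_c=(1\pm O(H\zeta))\,\ell_c\quad\text{at every history.}\tag{6}$$

*Typical sequences.* Call a history $\tau$ of length $h<H$ *good* if, for all $c$ and $i$,
$$\big|(\mathbb E_{\hat\mu_{h+1}}-\mathbb E_\mu)\,\ell_c(\tau,x)V_{f_c}(\tau,x)\big|\le\zeta\ell_c(\tau),\qquad\big|(\mathbb E_{\hat\mu_{h+1}}-\mathbb E_\mu)\max_aU_i(\tau,x,a)\big|\le\zeta\bar\ell(\tau).$$
Histories of length $H$ are good by convention. The integrands do not depend on the pools, and they are bounded by $4B\ell_c(\tau)$ and $8B\bar\ell(\tau)$. So a history chosen independently of $Y_{h+1}$ is good except with probability $e^{-\Lambda^7}$.

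For a sequence $x_{1:H}$, consider all histories that use a possibly empty prefix of it, followed by points of the corresponding pools, with arbitrary actions. Call $x_{1:H}$ *typical* if all these histories are good. There are at most $(H+1)^2(KL)^H$ of them, and each one of length $h$ is independent of $Y_{h+1}$.

A fixed sequence is therefore atypical with probability at most $e^{-\Lambda^7/2}$. By Fubini's theorem and Markov's inequality, except with probability $e^{-\Lambda^2}$,
$$\mu^{H}(\text{atypical sequences})\le\zeta(4B)^{-H}.\tag{7}$$

*Error of the dynamic program.* At a good history, (6) gives
$$\sum_b|\hat p_c-p_c|=O(\zeta)\ell_c,\qquad|\hat g_i-g_i|=O(\zeta)\bar\ell.\tag{8}$$
Consequently,
$$|\hat U_i-U_i|(\tau)\le O(\zeta)\bar\ell(\tau)+\mathbb E_{x\sim\hat\mu_{h+1}}\max_a|\hat U_i-U_i|(\tau,x,a).$$
By (6), $\bar\ell$ is within a factor of two of $\operatorname{avg}_c\hat\ell_c$. The latter is preserved by averaging over $\hat\mu_{h+1}$ and does not depend on the last action. Backward induction thus yields
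$$|\hat U_i-U_i|(\tau)=O(H\zeta)\bar\ell(\tau)\tag{9}$$
whenever the observations of $\tau$ form a prefix of a typical sequence. This includes $\tau=\varnothing$.

*Running the policies outside the pools.* Let $\mathbb E_i$ denote expectation when observations are drawn independently from $\mu$ and actions follow $\pi_i$. Then $\mathbb E_i\bar\ell(\tau_h)=1$, and telescoping gives
$$\mathbb E_i\sum_hg_i(\tau_h)=U_i(\varnothing)-\sum_h\mathbb E_i\Big[\max_aU_i(\tau_{h-1},x_h,a)-U_i(\tau_h)\Big].$$
On typical sequences, (9) and greediness bound each bracket by $O(H\zeta)\bar\ell(\tau_h)$. Atypical sequences contribute $O(\zeta)$ per step, by (7) and $\bar\ell\le(4B)^H$. Hence
$$\mathbb E_i\sum_hg_i(\tau_h)\ge\hat U_i(\varnothing)-O(H^2\zeta).\tag{10}$$

For $i=2$, the left side of (10) equals $-\operatorname{avg}_c\mathrm{gap}_{E_c}(\pi_2)/H$. For $i=1$, we have
$$\operatorname{avg}_c(E_c^{\pi_1}-\bar E^{\pi_1})[\psi_c]=\mathbb E_1\sum_h\operatorname{avg}_c\sum_b\psi_c(p_c-\bar p)(\tau_h,b).$$
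By (8), the $h$-th term is at least $g_1-O(\zeta)\bar\ell$ at good histories. Atypical sequences again cost $O(\zeta)$ per step. The total error $O(H^2\zeta)$ is at most $\alpha$, so both claims follow from (5) and (10). $\square$

## F Proof of Theorem 5

In each round, $\hat\nu$ is not an $(\epsilon,\eta)$-lock, which leaves two cases.

If $\mathrm{risk}(\hat\nu)<\epsilon$, then $\operatorname{avg}_cHe'_c\le\epsilon+2H\alpha\le3\epsilon/2$. By Markov's inequality, at least a quarter of the survivors retire.

If $\mathrm{spread}(\hat\nu)>\eta$, then Theorem 4 and the choice of $\psi_*$ give
$$\eta-3\alpha\le\operatorname{avg}_c\big[e_c(\psi_c)-\bar e(\psi_c)\big]\le\operatorname{avg}_c\Big[|e_c(\psi_c)-e(\psi_c)|+|e_c(\psi_*)-e(\psi_*)|\Big].$$
The last bracket is always at most $4$, and it is at most $\eta/4$ unless $c$ is rejected. So at least an $\eta/8$ fraction is rejected.

In either case, $|\mathcal G|$ is multiplied by at most $1-\eta/8$. Since $T\eta/8>\Lambda^6$, the claim follows from (4). $\square$

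## G Proof of Theorem 6

Let $\phi(z)=e^z$ for $z\le\log B$, extended linearly so that $\phi'(z)=\min(B,e^z)$. Define the potential
$$\Phi(\theta)=\sum_{s\in\mathcal S}\big(\mathbb E_\mu\phi(\theta_s)-\mathbb E_{\tilde D_s}\theta_s\big).$$
We have $\Phi(0)=MH$. For $\rho\in[0,B]$, $\inf_z(\phi(z)-\rho z)=\rho-\rho\log\rho$. Taking $\rho=\tilde D_s/\mu$ shows that $\Phi\ge MH(1-\log B)$.

For $|t|\le1$ we have $|\phi'(z+t)-\phi'(z)|\le2|t|\phi'(z)$, and therefore $\phi(z+t)\le\phi(z)+(t+t^2)\phi'(z)$. Write $D^c_s=\mu q_s/Z_s$. Adding $\beta v$ to $\theta_s$, where $|v|\le1$, changes $\Phi$ by at most
$$\beta\big(Z_s\mathbb E_{D_s^c}v-\mathbb E_{\tilde D_s}v\big)+\beta^2Z_s.\tag{11}$$

Suppose $c=(\tilde\Gamma,\theta,f^\star)$ is not faithful. We show that, with high probability, it has a child whose potential is lower by at least $\gamma^2/128$.

*A wrong normalizer.* If some $Z_s>2$, take $v\equiv-1$. If some $Z_s<1/2$, take $v\equiv1$. In both cases (11) is at most $-\beta/4\le-\gamma^2/128$.

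*A wrong answer.* Otherwise all normalizers lie in $[1/2,2]$, and some charged query $(\pi,\psi)$ has error greater than $\alpha$. Draw the entries of $w$ independently from $\tilde\Gamma$. An episode reads each entry of $w$ and $y$ at most once. So $\mathbb E\Psi(w,y)$ equals $\tilde E^\pi[\psi]$ when $y\sim\prod_s\tilde D_s$, and it equals $E_c^\pi[\psi]$ when $y\sim\prod_sD_s^c$.

Change these $MH$ factors one at a time. One change, say at state $s$, moves the expectation by at least $\alpha/(MH)\ge2\gamma$. We can then fix a table $w$ and a sign so that $u_y(x)=\pm\Psi(w,y^{s\leftarrow x})$ satisfies
$$\mathbb E_y\big[\mathbb E_{\tilde D_s}u_y-\mathbb E_{D^c_s}u_y\big]\ge2\gamma.$$
Here the other coordinates of $y$ are independent, and each has density at most $2B$ with respect to $\mu$. The bracket is at most $2$, so it is at least $\gamma$ with probability at least $\gamma/2$. Call such a vector $y$ *useful*.

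The anchors are drawn after the query is fixed. Rejection sampling from disjoint blocks of $\Lambda^{22}$ anchors produces $\Lambda^3$ independent copies of $y$, except with probability $e^{-\Lambda^7}$. With high probability, some useful $y$ therefore consists of anchors.

For this $y$, let $t$ be $\mathbb E_{D^c_s}u_y$ rounded up to a multiple of $\gamma/2$, and let $v=(u_y-t)/2$. This defines a child. It has $\mathbb E_{D^c_s}v\le0$ and $\mathbb E_{\tilde D_s}v\ge\gamma/4$, so (11) is at most
$$-\beta\gamma/4+2\beta^2=-\gamma^2/128.$$

Start at $(\tilde\Gamma,0,f^\star)$ and follow such children until one is faithful. The potential permits at most $128MH\Lambda^2\log B<J$ steps. $\square$

## H Proof of Theorem 3

**Lemma 2 (Decoupling; cf. [22]).** *For a finite measure $\sigma$ on bounded pairs $(u,v)\in\mathbb R^M\times\mathbb R^M$,*
$$\Big(\int|\langle u,v\rangle|\,d\sigma\Big)^2\le M\iint\langle u',v\rangle^2\,d\sigma(u,v)\,d\sigma(u',v').$$

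*Proof.* Let $\Sigma=\int uu^\top d\sigma$. Almost every $u$ lies in its range, so $|\langle u,v\rangle|\le\|u\|_{\Sigma^+}\|v\|_\Sigma$. Apply Cauchy–Schwarz and $\int\|u\|_{\Sigma^+}^2d\sigma\le M$. $\square$

Suppose $\nu$ is an $(\epsilon,\eta)$-lock. Draw $E_0=(P_0,f_0)$ and $E=(P,f)$ independently from $\nu$, and put
$$G_f=R_f-R_{f_0},\qquad\Delta_f=r_{P_0,f}-r_{P_0,f_0}.$$
Both lie in $[-2,2]$, and $\Delta_f(\tau)=\mathbb E_{P_0}[G_f(\tau,x)\mid\tau]$.

For every fixed $\pi$, $\mathbb E\|E^\pi-E_0^\pi\|_1\le2\eta$. Also,
$$|\Delta_f(\tau)|\le|r_{P,f}-r_{P_0,f_0}|(\tau)+\tfrac12\|P(\cdot\mid\tau)-P_0(\cdot\mid\tau)\|_1.$$
Lemma 1 therefore gives, for every randomized policy $\pi$ independent of $(E_0,E)$,
$$\mathbb E\sum_h\mathbb E_{P_0,\pi}|\Delta_f(\tau_h)|\le6H\eta.\tag{12}$$

The value of $\pi_f$ in $E_0$ is $\mathbb E_{P_0}V_f(x_1)-\sum_h\mathbb E_{P_0,\pi_f}\Delta_f(\tau_h)$. The optimal value of $E_0$ has the same mean as $\mathbb E_PV_f(x_1)$. By Lemma 1, the latter is within $H\eta$ of $\mathbb E_{P_0}V_f(x_1)$ on average. Since $\mathrm{risk}(\nu)\ge\epsilon$,
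$$\epsilon\le H\eta+\sum_h\xi_h,\qquad\text{where }\xi_h=\mathbb E\,\mathbb E_{P_0,\pi_f}\Delta_f(\tau_h).\tag{13}$$
We bound $\xi_h$ by conditioning on $E_0$ and then using Jensen's inequality.

**Short and fading memory.** Suppose $\mathcal F$ has $(m,\omega)$-memory. Split $\tau_h=(y,z)$, where $z$ is the last $\min(m,h)$ steps. Let $u(y)$ be the law, under $P_0$ and given $y$, of the first hidden state of $z$. Let $v(f,y)_s$ be the expectation of $G_f(y,z,x_{h+1})$ when $z$ starts in state $s$ and $\pi_f$ acts as if the past were $y$. Then
$$\mathbb E_{P_0,\pi_f}\Delta_f(\tau_h)=\mathbb E_{P_0,\pi_f}\langle u(y),v(f,y)\rangle.$$

Now let $y'$ be another reachable past. Replacing $y$ by $y'$ inside $G_f$ changes it by at most $4\omega$. Replacing the actions in $z$ by uniform ones costs a factor of at most $K^m$. So
$$|\langle u(y'),v(f,y)\rangle|\le K^m\,\mathbb E_{P_0}\big[|\Delta_f(y',z)|\ \big|\ y',\ \text{uniform actions}\big]+4\omega.$$
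The left side is also at most $2$.

Apply Lemma 2 to the law of $(u(y),v(f,y))$. In the independent copy, $y'$ is generated by $\pi_{f'}$ for an independent $f'$, so (12) applies. We obtain
$$\xi_h^2\le2M(6HK^m\eta+4\omega).$$
This contradicts (13) when
$$\omega\le\frac{\epsilon^2}{64MH^2}\qquad\text{and}\qquad\eta=\frac{\epsilon^2}{100MH^3K^m}.$$
Frame stacks have $\omega=0$. For fading memory, take $m=\lceil\log(64MH^2/\epsilon^2)/\log(1/\lambda)\rceil$.

**Sparse memory.** Here $G_f(\tau_h,x)$ depends only on $x$ and on the restriction $\tau_I$ of $\tau_h$ to a set $I=I_f$ of at most $4m$ steps. Thus $\Delta_f(\tau)=\langle u(\tau),v(f,\tau_I)\rangle$, where $u(\tau)$ is the law of the next hidden state and $v(f,\tau_I)_s=\mathbb E_{x\sim D_s}G_f(\tau,x)$. At $h=H$ we use one dummy state.

Under any policy,
$$\Pr[\tau_I=z]\le k(I,z):=\prod_{t\in I}\max_{s\in\mathcal S_t}D_s(x_t),$$
where the $x_t$ are the observations in $z$. Moreover, $\sum_{|I|\le4m}\sum_zk(I,z)\le C:=(2MKH)^{4m}$.

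Let $\tau$ be generated by $\pi_f$ in $P_0$. Restrict the joint law of $(f,\tau)$ to the event $\{I_f=I,\ \tau_I=z\}$. By Lemma 2, the square of this event's contribution to $\mathbb E_f\mathbb E_{P_0,\pi_f}|\Delta_f|$ is at most
$$M\,k(I,z)\;\mathbb E_{f,f'}\,\mathbb E_{P_0,\pi_{f'}}\big[\mathbf 1\{I_f=I,\ \tau_I=z\}\,\Delta_f(\tau)^2\big].$$
Sum the contributions by Cauchy–Schwarz, and use $\Delta_f^2\le2|\Delta_f|$ and (12). This gives $\xi_h^2\le12MCH\eta$, which contradicts (13) when $\eta=\epsilon^2/(50MCH^3)$.

In each case there is no lock at the stated $\eta$. Applying these bounds and Theorem 1 with $\epsilon/4$ in place of $\epsilon$ completes the proof. $\square$
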